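\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PR}{\mathbb{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\Opt}{\mathrm{Opt}}

\title{Polynomial Recovery Time of Sample Paths\\ in Markov Decision Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask whether an agent that has left the trajectory of a policy in a Markov Decision Process (MDP) can get back on it, when both are driven by the same realization of an observed exogenous noise. Resuming the policy does not work in general, because two trajectories with common noise may never meet. We prove that in every communicating MDP with $N$ states and diameter $D$, the agent can take an arbitrary action and then rejoin the trajectory of an arbitrary history-dependent policy within expected time $DN^{C}$, where $C$ is an absolute constant. The bound is uniform over all noise laws and needs no mixing, monotonicity or coalescence assumption. We show that $C\ge 2$ is necessary and that no higher moment has a uniform bound. Two consequences concern regret against the optimal policy on the same noise. With unknown rewards, its expected absolute value is logarithmic in the horizon, with a polynomial constant. With an unknown noise law, it has a horizon-free, quasi-polynomial bound with high probability. The proof shows that each time scale at which recovery is difficult lets the agent store information in its state, which holds at most $\log N$ nats.

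\medskip\noindent\textbf{Keywords:} Markov Decision Processes, Exogenous Noise, Sample Path Regret, Coupling, Entropy Method
\end{abstract}

\section{Introduction}

Many controlled systems are driven by noise that the agent can observe but cannot influence, such as demand, arrivals or weather. In these systems two policies can be compared on a single realization of the noise.

\citet{sayedana} argue that regret should then be measured against the reward that the optimal policy earns on the same realization. They prove that this \emph{cumulative regret} differs by $\tilde O(\sqrt T)$ from the usual \emph{interim} regret, whose benchmark is $T$ times the optimal average reward. Their result transfers $\tilde O(\sqrt T)$ bounds between the two notions. It gives no information below that scale, although expected regret on a fixed MDP can be logarithmic.

To go below $\sqrt T$, a learner must share the fluctuations of the optimal policy. The natural way is to be on its trajectory, but a learner makes mistakes. Take states and actions in $\{0,1\}$, fair bits $W_t$, and
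\[
S_{t+1}=S_t+A_t+W_t \pmod 2,\qquad r(x,a)=(x+1-a)/2 .
\]
The optimal action is always $0$, and the chain mixes in one step. An agent that plays $1$ once and then acts optimally is in the wrong state forever, and its cumulative regret is a random walk. Here a second mistake undoes the first. We ask whether every mistake in every communicating MDP can be undone, and how long this takes. Three lines of work bear on the question.

\textbf{Regret in MDPs.} Logarithmic bounds on expected regret are classical \citep{burnetas,jaksch}; see \citet{zamir} for recent variance-dependent bounds on interim regret. Regret against a realized run of a policy appears in \citet{talebi} and \citet{politex}, at scale $\sqrt T$ or above. In linear-quadratic control, a stable closed loop draws trajectories together, which permits finer bounds \citep{faradonbeh}. Work on MDPs with exogenous inputs uses observed noise to speed up learning \citep{wan,liang}, and compares the expected values of policies.

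\textbf{Coalescence of random maps.} Trajectories with common noise underlie coupling from the past \citep{propp}. Whether they meet depends on how the noise enters the dynamics, and not only on the transition matrix \citep{grimmett}. The road coloring theorem \citep{trahtman} obtains synchronization by choosing this representation. In our problem the representation is given, and only one of the two trajectories is controlled. The synchronizing MDPs of \citet{doyen} concern a different objective, that of concentrating the law of a single trajectory.

\textbf{Chasing a policy.} The closest notion to ours is the \emph{chasability} of \citet{emek}. It requires that a learner in a deterministic, time-varying MDP can nearly match the reward of a given policy from another state. It is an assumption in their regret bounds, and they verify it for pricing problems.

\textbf{This work.} We prove that exact recovery is always possible, in expected time $DN^C$. It follows that any policy can be tracked despite interruptions, at a cost proportional to their number. We use these ideas to bound cumulative regret below the $\sqrt T$ scale.

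\textbf{Comparison.} For a stationary reference policy, recovery is a shortest path problem on pairs of states. When this problem is solvable, general hitting time bounds depend on its smallest transition probability. That probability is not controlled by $N$, by $D$, or even by the whole transition matrix. Indeed, a single action can lead to pairs whose recovery time is arbitrarily long (Theorem~\ref{thm:lower}). Our theorem says that such pairs are always reached with correspondingly small probability. We know of no published bound on recovery time that depends only on $N$ and $D$.

\textbf{Proof approach.} Suppose that recovery is difficult at some time scale. The agent can toss a coin between staying on the reference trajectory and leaving it, and an observer who knows the noise can later read the coin from the state. Information stored at different scales adds up, so only $O(\log N)$ scales are difficult. We show that each of them costs a constant factor. The use of small entropy increments is borrowed from random walks \citep{kaimanovich,benjamini}, and the passage from a rate of returns to a mean return time follows \citet{kac}.

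\subsection{Contributions}
\begin{enumerate}
\item We prove the bound $DN^C$ on expected recovery time, for every noise law and every reference policy, and a lower bound of order $DN^2$.
\item We deduce a tracking theorem, and a bound on the cost of one action when rewards depend arbitrarily on the noise.
\item We bound cumulative regret for unknown rewards and for an unknown noise law, uniformly over the ways in which noise may enter the dynamics.
\end{enumerate}

\subsection{Organization}
Sec.~\ref{sec:form} sets up the problem. Sec.~\ref{sec:plan} states the results for a known model and Sec.~\ref{sec:learn} those for learning. Sec.~\ref{sec:conc} concludes. App.~\ref{app:back} lists standard facts, App.~\ref{app:main} proves the main theorem, and Apps.~\ref{app:plan} and~\ref{app:learn} prove the other results.

\subsection{Notation}
Logarithms are natural, and $W_{0:t}=(W_0,\dots,W_t)$. Entropy and mutual information are written $\mathsf H$ and $\mathsf I$. A \emph{word} is a finite sequence of noise values, and $yw$ is the word $y$ followed by the value $w$.

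\section{Problem Formulation}\label{sec:form}

\subsection{System Model}
The state space $\cS$ has $N\ge2$ elements and the action space $\cA$ is finite. The noise $W_0,W_1,\dots$ is i.i.d.\ in a standard Borel space. The state evolves as
\[
S_{t+1}=f(S_t,A_t,W_t),
\]
and the reward is $r(S_t,A_t,W_t)\in[0,1]$, where $f$ and $r$ are measurable. We write $P$ for the transition matrix and $\bar r(x,a)$ for the mean reward. Every finite MDP has representations of this form.

The agent observes $W_t$ after choosing $A_t$. A \emph{policy} therefore chooses $A_t$ as a measurable function of $S_0$, $W_{0:t-1}$ and an independent random seed. It is \emph{deterministic} if it ignores the seed. All policies are run on the same noise from the same fixed initial state, and $(S^\pi_t,A^\pi_t)$ is the trajectory of $\pi$.

\begin{assumption}\label{ass:comm}
The MDP is communicating. Its diameter $D$ is the maximum, over states $x\ne z$, of the least expected time needed to reach $z$ from $x$.
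\end{assumption}
This assumption holds throughout, so $1\le D<\infty$. To \emph{travel to $z$} means to follow a stationary deterministic policy that minimizes the expected time to reach $z$, until $z$ is reached.

\subsection{The Planning Setup}
Here $f$ and the noise law are known.
\begin{definition}
Let $\pi$ be a deterministic policy started at $z$, and let $a\in\cA$. For a policy $\mu$ started at $z$, put
\[
\tau=\inf\{t\ge1: S^\mu_t=S^\pi_t\}.
\]
We call $\mu$ a \emph{recovery policy} for $(z,a,\pi)$ if $A_0^\mu=a$ and $A^\mu_t=A^\pi_t$ for all $t\ge\tau$. We call $\tau$ its \emph{recovery time}.
\end{definition}
The two trajectories are identical from time $\tau$ on. A randomized reference policy with a known seed is covered by conditioning on the seed.

\subsection{The Learning Setup}
Fix a planning algorithm $\Opt$ that maps a transition matrix and mean rewards to a stationary deterministic average-reward optimal policy. Let $\pi^*=\Opt(P,\bar r)$, and let $J^*$ be its average reward. Write $R^\mu_T$ for the total reward of $\mu$ in the first $T$ steps. As in \citet{sayedana}, the cumulative regret and the interim regret are
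\[
\cR^\mu_T=R^{\pi^*}_T-R^\mu_T,\qquad \bar\cR^\mu_T=TJ^*-R^\mu_T .
\]
For the learning results, the benchmark policy must be identifiable.
\begin{assumption}\label{ass:margin}
There is a margin $\Delta\in(0,1]$ such that $\Opt(P',\bar r')=\pi^*$ whenever every entry of $(P',\bar r')$ is within $\Delta$ of the corresponding entry of $(P,\bar r)$.
\end{assumption}
\begin{remark}
Suppose that $\Opt$ returns a maximizer in the average reward optimality equation, that the solution $V^*$ is unique up to a constant, and that each state has a unique maximizing action. Then some margin exists. Indeed, nearby models have bounded diameters, so their normalized solutions are bounded, and these converge to $V^*$ as the models converge to $(P,\bar r)$.
\end{remark}

\section{Main Results for the Planning Setup}\label{sec:plan}

\subsection{Recovery of the Sample Path of Any Policy}

\begin{theorem}\label{thm:main}
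There is an absolute constant $C$ with the following property. For every communicating model, every state $z$, every action $a$ and every deterministic policy $\pi$, some deterministic recovery policy for $(z,a,\pi)$ satisfies
\[
\E[\tau]\le D N^{C}.
\]
\end{theorem}
See App.~\ref{app:main} for the proof. It gives the very large value $C=2\cdot10^5$, which we have not tried to optimize. For stationary $\pi$, the best recovery policy solves a stochastic shortest path problem on $N^2$ states.

\begin{remark}
In the proof, $N$ can be replaced by any bound $N_0\ge2$ on the number of states that different action sequences can reach from one state under one word. An uncontrolled component of the state therefore enters only through $D$.
\end{remark}

\begin{remark}
Observation of the noise cannot be dropped. Let $f(x,a,w)=x+w^{(a)} \bmod 2$, where $w^{(0)},w^{(1)}$ are independent fair bits, and let $\pi$ always play $0$. After one play of action $1$, an agent that sees only its own states is on the trajectory of $\pi$ with probability $1/2$ at every later time.
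\end{remark}

The next case, which includes the example in the introduction, has a short proof and a small bound.

\begin{proposition}\label{prop:inv}
If $\pi$ is stationary and $x\mapsto f(x,\pi(x),w)$ is a bijection for every $w$, then some recovery policy has $\E[\tau]\le (D+1)N$.
\end{proposition}
See App.~\ref{app:inv} for the proof. The general case is strictly harder.

\begin{theorem}\label{thm:lower}
Let $N\ge4$ be even, $D\ge N$ and $\delta\in(0,1/4]$. There are a model with $N$ states, two actions and diameter at most $D$, and a triple $(z,a,\pi)$ with $\pi$ stationary, such that every recovery policy satisfies
\[
\PR\Big(\tau>\frac{DN^2}{256\,\delta}\Big)\ge\delta .
\]
The transition matrix of this model does not depend on $\delta$.
\end{theorem}
See App.~\ref{app:lower} for the proof. Thus the factor $D$ in Theorem~\ref{thm:main} is necessary and $C\ge2$. Letting $\delta\to0$ shows that no moment $\E[\tau^p]$ with $p>1$ can be bounded in terms of the transition matrix alone.

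\subsection{Tracking a Policy under Interruptions}

Theorem~\ref{thm:main} allows the reference policy to be history dependent. It can therefore be applied to a recovery that is itself interrupted.

\begin{theorem}\label{thm:track}
For every deterministic policy $\pi$ there is a rule that recommends an action $\kappa^\pi_t$ from the history $(A_{0:t-1},W_{0:t-1})$, such that for every policy $\mu$ and every $T$,
\[
\E\,\#\{t<T:(S^\mu_t,A^\mu_t)\ne(S^\pi_t,A^\pi_t)\}\le DN^C\;\E\,\#\{t<T:A^\mu_t\ne\kappa^\pi_t\}.
\]
Here $\kappa_t^\pi$ is evaluated on the history of $\mu$.
\end{theorem}
See App.~\ref{app:track} for the proof.

With ordinary rewards, one wrong action costs $O(D)$ in expectation. The standard argument is to travel back and start again. It fails if rewards remember the noise, as they do when prices depend on past demand. A polynomial bound still holds.

\begin{corollary}
Let $g_t(x,b,W_{0:\infty})\in[0,1]$ be arbitrary measurable rewards. For every horizon $T$, initial state $z$ and action $a$, forcing $A_0=a$ lowers the optimal expected total reward by at most $DN^C$.
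\end{corollary}
\begin{proof}
The optimal value is a supremum over deterministic policies $\pi$. The recovery policy for $(z,a,\pi)$ earns the same reward as $\pi$ at all times $t\ge\tau$.
\end{proof}

\section{Main Results for the Learning Setup}\label{sec:learn}

\subsection{Unknown Rewards}
Suppose that $f$ and the noise law are known and $r$ is unknown. The learner sees the noise and its own rewards.

Let $k_t$ be the least number of times that any state-action pair has been played before time $t$. If $k_t\ge1$, let $\hat r_t$ average the first $k_t$ rewards of each pair, and put
\[
\mathcal C_t=\Big\{\bar r'\in[0,1]^{\cS\times\cA}:\|\bar r'-\hat r_t\|_\infty^2\le \frac{\log(2N|\cA|(t+1)^3)}{2k_t}\Big\}.
\]
If $k_t\ge1$ and $\Opt(P,\cdot)$ takes a single value $\pi$ on $\mathcal C_t$, the learner plays $\kappa^\pi_t$. Otherwise it \emph{explores}: it takes the first pair $(x,b)$, in a fixed order, that has been played $k_t$ times, travels to $x$, and plays $b$.

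\begin{theorem}\label{thm:rewards}
Under Assumption~\ref{ass:margin}, this learner $\mu$ satisfies, for every $T\ge1$,
\[
\E\Big[\max_{t\le T}|\cR^\mu_t|\Big]\le DN^C\Big(1+(D+1)N|\cA|\Big\lceil\frac{2\log(2N|\cA|T^3)}{\Delta^2}\Big\rceil\Big).
\]
\end{theorem}
See App.~\ref{app:rewards} for the proof.

\subsection{Unknown Noise Law}
Suppose now that $f$ and $r$ are known and the noise law is unknown, as in inventory control with observed demand. The recovery policy must then be learned too. Define
\begin{equation}\label{eq:const}
k_0=(2N)^{17},\qquad \theta=\frac1{6000\,k_0},\qquad d=\frac{1024\,N^4|\cA|}{\theta^2}.
\end{equation}
The learner plays a fixed action at times $0$ and $1$. Epoch $i\ge1$ consists of the times in $[2^i,2^{i+1})$. In this epoch the learner does the following.
\begin{enumerate}
\item It forms the empirical law of $W_{2^{i-1}:2^i-1}$ and applies $\Opt$ to the resulting model, obtaining $\hat\pi_i$.
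\item It simulates $\hat\pi_i$ from time $0$ on the observed noise.
\item When it is on the simulated trajectory, it follows $\hat\pi_i$. Otherwise it follows a stationary rule on pairs of states that maximizes $\E[e^{-\sigma/L_i}]$ under the empirical law. Here $\sigma$ is the time until the two states agree and $L_i=2^i/d$.
\end{enumerate}
This learner does not know $D$ or $\Delta$.

\begin{theorem}\label{thm:law}
There is an absolute constant $C'$ such that the following holds under Assumption~\ref{ass:margin}. For every $\delta\in(0,1)$, with probability at least $1-\delta$, this learner $\mu$ has the same states and actions as $\pi^*$ at all times
\[
t\ge T_0(\delta)=\frac{(N|\cA|)^{C'\log N}}{\delta}\Big(D+\frac{\log(2/\delta)}{\Delta^2}\Big).
\]
On this event, $\sup_T|\cR^\mu_T|\le \lceil T_0(\delta)\rceil$.
\end{theorem}
See App.~\ref{app:law} for the proof.

\begin{remark}
The difference $\cR^\mu_T-\bar\cR^\mu_T=R^{\pi^*}_T-TJ^*$ does not depend on the learner. When its asymptotic variance is positive, it has fluctuations of order $\sqrt T$ \citep{sayedana}. The interim regret of both learners above then fluctuates at that order, so these bounds cannot be obtained through the rate equivalence of the two regrets.
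\end{remark}

\section{Conclusion}\label{sec:conc}
In a communicating MDP with observed noise, the ability to return to any state implies the ability to return to the sample path of any policy, at a polynomial cost per deviation. This gives bounds on cumulative regret below $\sqrt T$ that hold for every representation of the noise. Two quantitative questions remain open. The best exponent in Theorem~\ref{thm:main} is at least $2$, and our upper bound on it is far larger. We also do not know whether the quasi-polynomial factor in Theorem~\ref{thm:law} can be made polynomial.

\appendix

\section{Background on Dynamic Programming and Information}\label{app:back}

The first two facts concern MDPs with a Borel state space and finitely many actions \citep{blackwell,strauch}. The others follow from the inequalities of Pinsker and Fano \citep{cover}.
\begin{enumerate}
\item[(F1)] A discounted problem with bounded rewards has a measurable value function, which solves the Bellman equation, and an optimal stationary deterministic policy.
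\item[(F2)] With nonnegative undiscounted costs, the finite-horizon values increase to the infinite-horizon value, and a policy that is greedy for this value is optimal.
\item[(F3)] Let $J$ be a fair bit. If the probabilities of an event $B$ under the two values of $J$ differ by $\epsilon$, then $\mathsf I(J;1_B)\ge\epsilon^2/2$.
\item[(F4)] If $J$ is uniform on $k$ values and $\PR(\hat J=J)\ge p$, then $\mathsf I(J;\hat J)\ge p\log k-\log2$.
\end{enumerate}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

Fix $(z,a,\pi)$. Put $\bar D=\lceil4D\rceil$ and $\eta=1/400$.

\subsection{Preliminary Results}

\subsubsection{The Release Process}
We build an auxiliary MDP in which the mistake is made repeatedly. For a word $y$, let $p(y)$ be the state that $\pi$ reaches from $z$ under $y$, and let $\pi(y)$ be its next action. Thus $p(yw)=f(p(y),\pi(y),w)$.

A \emph{configuration} is a pair $(x,y)$, where $x\in\cS$ and the \emph{label} $y$ is a word or the symbol $*$. It describes two tokens. The \emph{follower} is at $x$. The \emph{marker} is at $p(y)$, or at $x$ if $y=*$. The configuration is \emph{joined} if both tokens are at the same state. With $W$ the current noise, there are three kinds of operation.
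\begin{itemize}
\item A \emph{move} with action $b$ is always allowed. It leads to $(f(x,b,W),yW)$, where $*W=*$.
\item A \emph{carry} with action $b$ is allowed when the tokens are joined. It leads to $(f(x,b,W),*)$.
\item A \emph{release} is allowed when the tokens are joined at $z$. It leads to $(f(z,a,W),W)$, whose label is a word of length one.
\end{itemize}
A \emph{control} is a policy of this auxiliary MDP, and $Z_j$ is the configuration at time $j$. Under any control, each token follows the original dynamics, with an action chosen before the current noise is seen.

For $L>0$, let $U_L$ be the optimal value when each release earns $1$ and the discount factor is $e^{-1/L}$. Call a bounded measurable function $U\ge0$ on configurations \emph{$L$-excessive} if $e^{-j/L}U(Z_j)$ is a supermartingale under every control that uses only moves.

\begin{lemma}\label{lem:release}
\leavevmode
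\begin{enumerate}
\item $U_L$ is $L$-excessive, is nondecreasing in $L$, and is at least $e^{-D/L}$ on joined configurations.
\item If $\rho>0$ and $U_L(z,*)\ge\rho L$ for arbitrarily large $L$, then some deterministic recovery policy has $\E[\tau]\le1/\rho$.
\end{enumerate}
\end{lemma}
\begin{proof}
\emph{Part 1.} Excessivity follows from the Bellman equation, and monotonicity holds because rewards are nonnegative. From a joined configuration, travel to $z$ by carries and release. Jensen's inequality gives the bound.

\emph{Part 2.} Let $\phi_L<1$ be the supremum of $\E[e^{-\tau/L}]$ over recovery policies. After a release, only moves are allowed until the tokens are joined again. Hence the discount accumulated between consecutive releases has conditional mean at most $\phi_L$, and $U_L\le1/(1-\phi_L)$. For arbitrarily large $L$ we thus have
\[
\inf\E\big[L(1-e^{-\tau/L})\big]=L(1-\phi_L)\le1/\rho .
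\]
For fixed $T$, $L(1-e^{-\tau/L})\ge e^{-T/L}\min(\tau,T)$. Letting $L\to\infty$ gives $\inf\E[\min(\tau,T)]\le1/\rho$. Now apply (F2), with unit cost per step until time $\tau$.
\end{proof}

It therefore suffices to sustain a release rate of $1/(DN^C)$. We will follow this rate across time scales by means of the next quantity.

\begin{definition}
For a bounded measurable $U\ge0$, an integer $m\ge0$ and $\beta\in(0,1)$, let $q_\beta(U,m)$ be the largest $\alpha\ge0$ such that
\[
\PR\big(U(Z_j)\ge\alpha\big)\ge \beta
\]
for every joined $Z_0$, every control, and every $j\in\{0,\dots,m\}$.
\end{definition}
The maximum exists because $\PR(U(Z_j)\ge\alpha)$ is left continuous in $\alpha$. By averaging over the seed, it suffices to consider deterministic controls. The quantity $q_\beta(U,m)$ is nonincreasing in $\beta$ and in $m$. Taking $j=0$ shows that $U\ge q_\beta(U,m)$ on joined configurations.

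\subsubsection{Extending a Release Rate}

\begin{lemma}\label{lem:repeat}
If $m$ is an integer and $1\le L\le m$, then
\[
\frac{q_{1/4}(U_m,m)}{m}\ge\frac{q_{1/2}(U_L,2m)}{17L}.
\]
\end{lemma}
\begin{proof}
Let $\alpha=q_{1/2}(U_L,2m)$. Run any control for $j\le m$ steps from a joined configuration, and then switch to a stationary control that is optimal for $U_L$. Let $B_l$ indicate a release at time $j+l$. Then
\[
\sum_{i=0}^{m-1}\E[U_L(Z_{j+i})\mid Z_j]=\sum_{l\ge0}\E[B_l\mid Z_j]\sum_{i=0}^{\min(l,m-1)}e^{-(l-i)/L}.
\]
The inner sum is at most $2L\,e^{-\max(l-m,0)/L}\le2eL\,e^{-l/m}$. Hence the right side is at most $2eL\,U_m(Z_j)$. Put
\[
\chi=\frac1m\sum_{i=0}^{m-1}\PR\big(U_L(Z_{j+i})\ge\alpha\mid Z_j\big).
\]
We have shown that $U_m(Z_j)\ge m\alpha\chi/(2eL)$. By the choice of $\alpha$, $\E[\chi]\ge1/2$. Since $\chi\le1$, it follows that $\PR(\chi\ge1/3)\ge1/4$. Finally, $6e<17$.
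\end{proof}

\subsubsection{Storing Information in the State}
For an integer $m\ge0$, define
\[
H(m)=\min_{x\in\cS}\ \sup_{\mu}\ \mathsf H\big(S^\mu_m\mid W_{0:m-1}\big),
\]
where $\mu$ ranges over the policies of the original MDP started at $x$. This entropy is due to the seed alone. Clearly $0\le H\le\log N$. The function $H$ is nondecreasing: take one fixed action, and then use a nearly optimal policy from the state reached.

The next lemma is the main step. It says that the quantiles of an excessive function cannot fall much unless $H$ grows.

\begin{lemma}\label{lem:entropy}
Let $L\ge1$ and $m,m'\ge0$ be integers, and let $U$ be $L$-excessive.
\begin{enumerate}
\item If $\max(m,\bar D)\le L$ and $H(m'+\bar D+m)-H(m)<\eta$, then
\[
q_{1/2}(U,m')\ge q_{1/4}(U,m)/60 .
\]
\item If $k$ is a positive integer, $k(m'+\bar D)+m\le L$ and $H(L)-H(m)<\frac1{16}\log k-\log2$, then
\[
q_{1/2}(U,m')\ge q_{1/4}(U,m)/(100k).
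\]
\end{enumerate}
\end{lemma}
In Part 1, $m'$ may be arbitrarily large compared with $L$.

\begin{proof}
Let $\alpha=q_{1/4}(U,m)$, which we may assume is positive. Let $\alpha'=\alpha/60$ in Part 1 and $\alpha'=\alpha/(100k)$ in Part 2. Suppose the conclusion fails. Then there are a joined configuration $(x_0,y_0)$, a deterministic control and an integer $j\le m'$ such that
\begin{equation}\label{eq:witness}
\PR\big(U(Z_j)<\alpha'\big)>1/2 .
\end{equation}

\emph{Trials.} A \emph{trial} lasts $\bar D+j$ steps. It begins with the follower and a new marker at the same arbitrary state, and they travel together to $x_0$. If they arrive within $\bar D$ steps, the marker receives the label $y_0$, and the tokens execute the control in \eqref{eq:witness} for $j$ steps. The trial \emph{succeeds} if $U<\alpha'$ at the end of these $j$ steps. The follower plays a fixed action during any time left in the trial.

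After a success the tokens are not joined, because $U\ge\alpha$ on joined configurations. So the label is a word $y$. From then on this marker plays $\pi(y)$ and appends the noise to its label at every step, also after the trial has ended. After a failure the marker plays a fixed action.

The paths of both tokens are generated by deterministic policies of the original MDP, and success is determined by the noise. By Markov's inequality and \eqref{eq:witness}, a trial succeeds with conditional probability at least $\frac34\cdot\frac12=\frac38$, given the past.

\emph{A randomized policy.} Fix any initial state and $\epsilon>0$. In each part below we specify a time $T$ and a uniform index $J$, independent of the noise. Up to time $T$, the agent follows a deterministic policy selected by $J$. For the next $m$ steps it uses a fresh seed and a policy from $S_T$ whose conditional entropy is at least $H(m)-\epsilon$. Write $X=S_{T+m}$ and $\mathbf W=W_{0:T+m-1}$. The state $S_T$ is a function of $J$ and $W_{0:T-1}$, so
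\begin{equation}\label{eq:chain}
\mathsf H(X\mid\mathbf W)=\mathsf H(X\mid\mathbf W,J)+\mathsf I(J;X\mid\mathbf W)\ge H(m)-\epsilon+\mathsf I(J;X,\mathbf W).
\end{equation}

Say that a trial \emph{accepts} if it succeeded and $U(X,y)\ge\alpha$, where $y$ is the label of its marker at time $T+m$. Acceptance is determined by $(X,\mathbf W)$. Conditionally on $J$ and on the success of a trial, two estimates hold.
\begin{enumerate}
\item[(a)] If the agent is with the marker of this trial at time $T$, the trial accepts with probability at least $1/4$. Indeed, the agent's state and the label form a joined configuration at time $T$, and then evolve by $m$ moves. The definition of $\alpha$ applies.
\item[(b)] If the agent is with the follower at the moment of success, and at most $u$ steps remain until time $T+m$, the trial accepts with probability at most $e^{u/L}\alpha'/\alpha$. Indeed, the agent's state and the label evolve by moves from that moment. Excessivity and Markov's inequality apply.
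\end{enumerate}

\emph{Proof of Part 1.} Run one trial and let $T=\bar D+j$. A fair bit $J$ decides whether the agent takes the path of the marker or of the follower. Given success, the acceptance probability is at least $1/4$ in the first case, by (a). In the second case it is at most $e^2/60<1/8$, by (b) with $u=\bar D+m\le2L$. Success is independent of $J$, so (F3) gives
\[
\mathsf I(J;X,\mathbf W)\ge\frac38\cdot\frac1{128}>\eta .
\]
The initial state and $\epsilon$ were arbitrary. Thus \eqref{eq:chain} yields $H(\bar D+j+m)\ge H(m)+\eta$, which contradicts the hypothesis.

\emph{Proof of Part 2.} Let one follower run $k$ consecutive trials, each with its own marker, and let $T=k(\bar D+j)$. Draw $J$ uniformly from $\{1,\dots,k\}$. The agent takes the path of the follower until trial $J$ begins, and that of marker $J$ from then until time $T$. Let $\hat J$ be the first trial that accepts, or $1$ if none does.

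Given $J=i$, trial $i$ accepts with probability at least $\frac38\cdot\frac14$, by (a). Each earlier trial accepts with probability at most $e/(100k)$, by (b) with $u=L$. Hence
\[
\PR(\hat J=J)\ge\frac3{32}-\frac e{100}>\frac1{16}.
\]
By (F4) and \eqref{eq:chain}, $H(T+m)\ge H(m)+\frac1{16}\log k-\log2$. Since $T+m\le L$, this contradicts the hypothesis.
\end{proof}

\subsubsection{Flat Scales}
Let $K=2^{32}$. Put $m_{-1}=0$ and $m_i=\bar DK^i$ for $i\ge0$. For $i\ge-1$ and $l\ge0$, define
\[
h_i=H(m_i),\qquad M(i,l)=q_{1/4}(U_{m_l},m_i),\qquad \rho_l=M(l,l)/m_l .
\]
By Lemma~\ref{lem:release}, $M(i,l)$ is nondecreasing in $l$ and $M(-1,l)\ge1/2$. Call $l\ge0$ \emph{flat} if
\[
h_{l+1}-h_i\le\tfrac\eta4(l+1-i)\qquad\text{for all }-1\le i\le l .
\]

\begin{lemma}\label{lem:flat}
\leavevmode
\begin{enumerate}
\item At most $4\eta^{-1}\log N$ indices are not flat.
\item If $l$ is flat and $-1\le i\le l$, then $M(l,l)\ge K^{-2(l-i)}M(i,l)$.
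\item If $0\le i\le l$ and $h_{l+1}-h_i<\eta$, then $\rho_l\ge\rho_i/K$.
\end{enumerate}
\end{lemma}
\begin{proof}
\emph{Part 1.} This is the covering argument of the rising sun lemma. A non-flat $l$ is the right end of an interval $\{i,\dots,l\}$ on which the increments $h_{j+1}-h_j$ average more than $\eta/4$. Given finitely many non-flat indices, take such an interval for the largest, then one for the largest not yet covered, and so on. These intervals are disjoint, and all increments together sum to at most $\log N$. So their total length is at most $4\eta^{-1}\log N$.

\emph{Part 2.} We use induction on $w=l-i$. The case $w=0$ is trivial. If $w\in\{1,2\}$, apply Part 1 of Lemma~\ref{lem:entropy} to $U_{m_l}$, with $m=m_i$ and $m'=L=m_l$. Its hypothesis holds because $m_l+\bar D+m_i\le m_{l+1}$ and $h_{l+1}-h_i\le3\eta/4$. We get $M(l,l)\ge M(i,l)/60$.

If $w\ge3$, put $w'=\lceil w/2\rceil\ge2$ and $i'=l-w'>i$. Apply Part 2 of Lemma~\ref{lem:entropy} with $m=m_i$, $m'=m_{i'}$, $L=m_l$ and $k=K^{w'-1}$. We have $k(m'+\bar D)+m\le3m_{l-1}\le L$. Also, since $w+1\le5(w'-1)$,
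\[
h_l-h_i\le\tfrac\eta4(w+1)<(w'-1)\log2\le\tfrac1{16}\log k-\log2 .
\]
Therefore
\[
M(i',l)\ge K^{-w'}M(i,l)\ge K^{-2(w-w')}M(i,l).
\]
The induction hypothesis for $i'$ completes the step.

\emph{Part 3.} Apply Part 1 of Lemma~\ref{lem:entropy} to $U_{m_i}$, with $m=L=m_i$ and $m'=2m_l$. Since $2m_l+\bar D+m_i\le m_{l+1}$, it gives $q_{1/2}(U_{m_i},2m_l)\ge M(i,i)/60$. Lemma~\ref{lem:repeat} then gives $\rho_l\ge\rho_i/1020$.
\end{proof}

\subsection{Proof of the Theorem}
Let $i_0$ be the first flat index. By Part 2 of Lemma~\ref{lem:flat} with $i=-1$,
\[
\rho_{i_0}\ge K^{-3i_0-3}/\bar D .
\]
Note that $i_0$ equals the number of non-flat indices below it.

We now advance in rounds. Let $i$ be the current flat index, so that $h_{i+1}-h_i<\eta$. If $h_{l+1}-h_i<\eta$ for all $l\ge i$, we stop. In that case $\rho_l\ge\rho_i/K$ for all $l\ge i$.

Otherwise, let $l\ge i$ be the largest index with $h_{l+1}-h_i<\eta$, and let $i^+$ be the first flat index that is at least $l+2$. Write $i^+=l+2+b$, so that $b$ non-flat indices have been skipped. Parts 2 and 3 of Lemma~\ref{lem:flat}, together with $M(l,i^+)\ge M(l,l)$, give
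\[
\rho_{i^+}\ge K^{-3(i^+-l)}\rho_l\ge K^{-7-3b}\rho_i .
\]
The next round starts from $i^+$.

Since $h_{i^+}\ge h_i+\eta$, we stop after at most $\eta^{-1}\log N$ rounds. No non-flat index is counted twice, so $i_0$ and the numbers $b$ sum to at most $4\eta^{-1}\log N$. Hence, for all large $l$,
\[
\frac{U_{m_l}(z,*)}{m_l}\ge\rho_l\ge\frac{K^{-4-19\eta^{-1}\log N}}{\bar D}.
\]
By Lemma~\ref{lem:release}, some deterministic recovery policy satisfies
\[
\E[\tau]\le\bar D\,K^{4+7600\log N}\le DN^{2\cdot10^5},
\]
where we used $\bar D\le5D$ and $N\ge2$. \qed

\section{Proofs of the Other Results for the Planning Setup}\label{app:plan}

\subsection{Proof of Proposition~\ref{prop:inv}}\label{app:inv}
Consider the policy that repeatedly plays $a$ at $z$ and travels back to $z$. Its loops are i.i.d., have mean length at most $D+1$, and end at times $t_1<t_2<\cdots$. Put $t_0=0$, and start copy $i$ of $\pi$ from $z$ at time $t_i$. Let $G$ be the first $j\ge1$ such that copy $0$ is at $z$ at time $t_j$.

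Fix $n$. Call copy $i\le n$ \emph{open} if it is not at $z$ at any of the times $t_{i+1},\dots,t_n$. This has probability $\PR(G>n-i)$. Two open copies are at different states when the later one starts, and hence also at time $t_n$, by injectivity. So at most $N$ copies are open, and $\sum_{j=0}^n\PR(G>j)\le N$. Thus $\E[G]\le N$. Running the loops until the first meeting gives $\tau\le t_G$, and Wald's identity finishes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
Let $n=N/2$ and $\epsilon=8\delta/D$. A state consists of a position $j\in\{1,\dots,n\}$ and a flag, \emph{awake} or \emph{asleep}. The noise has three independent parts: a uniform permutation $\varpi$ of the positions, a bit $\xi$ of mean $\epsilon$, and a bit $\zeta$ of mean $2/D$.

An awake agent stays awake under action $0$ and falls asleep under action $1$. A sleeping agent wakes up exactly when $\zeta=1$. In terms of the current flag, the next position is
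\[
\begin{cases}
\varpi(j)&\text{if }\xi=0,\\
\varpi(\max(j,2))&\text{if }\xi=1\text{ and the agent is awake},\\
\varpi(1)&\text{if }\xi=1\text{ and the agent is asleep}.
\end{cases}
\]
The next position is always uniform and independent of the next flag, so $P$ does not depend on $\delta$. Always playing $0$ reaches a given awake state in expected time at most $D/2+n\le D$. Always playing $1$ puts the agent asleep at least every other step, so it reaches a given sleeping state in expected time at most $2n\le D$.

Let $z$ be awake, let $a=1$, and let $\pi$ always play $0$. At time $1$ the agent is asleep and has the same position as the reference. The two cannot meet during this first sleep. The probability that $\xi=1$ at some step of it is
\[
\frac{\epsilon}{\epsilon+(1-\epsilon)2/D}\ge\frac{4\delta}{1+4\delta}\ge2\delta .
\]
The first such step makes the positions different.

Different positions can become equal only at a step where they form the set $\{1,2\}$ and $\xi=1$. As long as they differ, they are the images of two distinct points under a fresh uniform permutation, whatever the agent does. So they become equal within $m$ further steps with probability at most $m\epsilon/\binom n2$. Therefore, with conditional probability at least $1/2$,
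\[
\tau>\frac1{2\epsilon}\binom n2\ge\frac{DN^2}{256\,\delta}. 
\]
This proves the theorem. \qed

\subsection{Proof of Theorem~\ref{thm:track}}\label{app:track}
The rule keeps a \emph{plan}, which is a deterministic policy from the current state, and recommends its next action. The first plan is $\pi$. Suppose that the agent departs from the recommendation for the $i$th time at time $t_i$. The rule then replaces the plan by an optimal recovery policy for the triple consisting of $S_{t_i}$, $A_{t_i}$ and the old plan. Constructing it by (F2) with fixed tie-breaking makes it measurable in the history.

Let $\tau_i$ be the recovery time that would result if the new and old plans were both run forever on the actual noise. Given the history and $A_{t_i}$, the noise from time $t_i$ on is still i.i.d.\ with its original law. By Theorem~\ref{thm:main}, the conditional mean of $\tau_i$ is at most $DN^C$.

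At time $t$, the agent's state and action are those of the last plan adopted at or before $t$. Plans $i$ and $i-1$ have the same states and actions from time $t_i+\tau_i$ on. So if $t$ lies in none of the intervals $[t_i,t_i+\tau_i)$, the agent agrees with $\pi$ at time $t$. The number of disagreements before $T$ is therefore at most $\sum_i\tau_i1_{\{t_i<T\}}$. Taking expectations gives the claim. \qed

\section{Proofs of Main Results for the Learning Setup}\label{app:learn}

\subsection{Proof of Theorem~\ref{thm:rewards}}\label{app:rewards}
The learner and $\pi^*$ earn the same reward whenever their states and actions agree. By Theorem~\ref{thm:track}, it suffices to bound the expected number of times $t<T$ with $A_t^\mu\ne\kappa_t^{\pi^*}$.

The successive rewards of each pair are i.i.d. Hoeffding's inequality and a union bound over pairs and sample sizes give
\[
\PR(k_t\ge1,\ \bar r\notin\mathcal C_t)\le(t+1)^{-2}.
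\]
The expected number of such times $t\ge1$ is at most $1$. At every other time, the learner either explores or plays $\kappa^{\pi^*}_t$.

Put $k^*=\lceil2\Delta^{-2}\log(2N|\cA|T^3)\rceil$. If $t<T$, $k_t\ge k^*$ and $\bar r\in\mathcal C_t$, then all of $\mathcal C_t$ is within $\Delta$ of $\bar r$, and the learner does not explore. It remains to count exploration steps with $k_t<k^*$.

While $k_t$ is constant, $\mathcal C_t$ only grows, so a trip to a pair continues until that pair is played. Each trip has conditional mean length at most $D+1$. At most $N|\cA|k^*$ trips have $k_t<k^*$. The expected number of departures from $\kappa^{\pi^*}$ is thus at most $1+(D+1)N|\cA|k^*$. \qed

\subsection{Proof of Theorem~\ref{thm:law}}\label{app:law}
Fix $n=2^{i_0}$ with $i_0\ge1$. Let $\mu'$ be the learner modified to use $\pi^*$ in place of $\hat\pi_i$ in all epochs $i\ge i_0$. Let $\tau$ be the first time $t\ge n$ at which $S^{\mu'}_t=S^{\pi^*}_t$. From then on the two trajectories agree. Put
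\[
v(m)=\E[\min(\tau,m)],
\]
and note that $v(cm)\le c\,v(m)$ for $c\ge1$.

We use the release process in which $z$ is the initial state, $a$ is the learner's first action, and $\pi=\pi^*$. Let $u_L(x,y)$ be the largest value of $\E[e^{-\sigma/L}]$, where $\sigma\ge0$ is the first time the tokens are joined. This function is $L$-excessive, equals $1$ on joined configurations, and depends only on the states of the two tokens.

\subsubsection{Preliminary Results}
Call epoch $i$ \emph{accurate} if, for all $x,x',b$, the empirical law of
\[
\big(f(x,b,W),\,f(x',\pi^*(x'),W)\big)
\]
used in that epoch has Kullback--Leibler divergence at most $128N^4|\cA|/2^i$ from the true law.

\begin{lemma}\label{lem:accurate}
Epoch $i$ is accurate with probability at least $63/64$, independently of $W_{0:2^{i-1}-1}$. Suppose that $i\ge i_0$ and $L_i\ge L$. Given any history up to time $2^i$ for which the epoch is accurate, the expected number of its times $t<\tau$ with $u_L\ge\theta$ is at most $2L_i/\theta$.
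\end{lemma}
\begin{proof}
Each divergence is at most the corresponding $\chi^2$-divergence, whose mean is at most $N^2/2^{i-1}$. There are $N^2|\cA|$ triples, so Markov's inequality gives the first claim.

For any rule, $\E[e^{-\sigma/L_i}]$ is the probability that the tokens meet no later than an independent geometric time, whose mean is at most $L_i$. In an accurate epoch, the chain rule bounds the divergence between the empirical and true laws of the pair trajectory, up to that time, by $128N^4|\cA|/d=\theta^2/8$. By Pinsker's inequality, the empirical and true values of every rule differ by at most $\theta/4$. So the learner's rule has true value at least $u_{L_i}-\theta/2\ge u_L-\theta/2$.

If this rule is run until the tokens meet, the Markov property gives
\[
\frac\theta2\,\E\,\#\{j<\sigma:u_L(Z_j)\ge\theta\}\le\E\sum_{j<\sigma}e^{-(\sigma-j)/L_i}\le L_i ,
\]
where the summands are zero if $\sigma=\infty$. Stopping at the end of the epoch only lowers the count.
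\end{proof}

\begin{lemma}\label{lem:jump}
Let $m'\ge m\ge\max(n,\bar D)$ be integers with $H(3m')-H(m)<\eta$. Then
\[
v(m')+D\le\Lambda\,(v(m)+D),\qquad\text{where }\Lambda=32dk_0 .
\]
\end{lemma}
\begin{proof}
Let $L=2k_0m$. By \eqref{eq:const}, $\frac1{16}\log k_0-\log2>\log N$. Part 2 of Lemma~\ref{lem:entropy}, with durations $0$ and $m$, gives $q_{1/2}(u_L,m)\ge1/(100k_0)$. Part 1, with durations $m$ and $m'$, then gives
\begin{equation}\label{eq:promising}
q_{1/2}(u_L,m')\ge\theta .
\end{equation}

Consider the control that repeats the following cycle, starting from $(z,*)$. It releases, continues a fresh copy of $\mu'$ by moves until that copy's time $\tau$, and travels back to $z$ by carries. The cycles are i.i.d., and a priori they may be infinite.

Call a time \emph{promising} if $u_L\ge\theta$ at that time. Let $G$ be the expected number of promising times among the first $m'$ steps of one cycle. Let $Q$ be the number of cycles begun before time $m'$. By \eqref{eq:promising} and Wald's identity, $m'/2\le\E[Q]\,G$. The values of $\min(\tau,m')$ over these cycles sum to at most $2m'$, so $\E[Q]\,v(m')\le2m'$. Hence
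\begin{equation}\label{eq:vG}
v(m')\le4G .
\end{equation}

We now bound $G$. Travel contributes at most $D$. Let $i_1$ be the least integer with $2^{i_1}\ge dL$, so that $i_1\ge i_0+2$. Times before $\min(\tau,2^{i_1})$ contribute at most $v(2^{i_1})\le4dk_0\,v(m)$.

By Lemma~\ref{lem:accurate}, the times before $\tau$ in an epoch $i\ge i_1$ contribute at most
\[
\PR(\tau>2^{i-1})\Big(\frac{2L_i}{\theta}+\frac{2^i}{64}\Big)\le\frac{2^i}{32}\,\PR(\tau>2^{i-1})\le\frac18\sum_{t=2^{i-2}}^{2^{i-1}-1}\PR(\tau>t).
\]
Only epochs with $2^i<m'$ matter, and together they contribute at most $v(m')/8$. Inserting these bounds in \eqref{eq:vG} gives $v(m')\le8D+32dk_0\,v(m)$, which implies the claim.
\end{proof}

\subsubsection{Proof of the Theorem}
Put $s_i=3^i\max(n,\bar D)$ and $v_i=v(s_i)+D$, so that $v_{i+1}\le3v_i$. Given $i$, let $l$ be the first index with $H(s_l)\ge H(s_i)+\eta$. Then $v_l\le9\Lambda v_i$. This is immediate if $l=i+1$, and otherwise follows from Lemma~\ref{lem:jump} with $m=s_i$ and $m'=s_{l-2}$. If there is no such $l$, the same lemma gives $\sup_j v_j\le\Lambda v_i$.

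Starting from $i=0$, we reach the latter case after at most $\eta^{-1}\log N$ steps. Therefore
\begin{equation}\label{eq:quasi}
\E[\tau]\le(9\Lambda)^{1+400\log N}(n+6D).
\end{equation}

Finally, choose $n=2^{i_0}$ to be the least power of two with $n\Delta^2\ge\log(16N^2|\cA|/\delta)$. By Hoeffding's inequality and Assumption~\ref{ass:margin},
\[
\sum_{i\ge i_0}\PR(\hat\pi_i\ne\pi^*)\le\sum_{i\ge i_0}4N^2|\cA|\,e^{-2^i\Delta^2}\le\delta/2 .
\]
So with probability at least $1-\delta/2$ the learner acts exactly as $\mu'$ does. By Markov's inequality, $\tau\le2\E[\tau]/\delta$ with probability at least $1-\delta/2$. Since $\Lambda$ is polynomial in $N$ and $|\cA|$, \eqref{eq:quasi} gives the stated $T_0(\delta)$ for a suitable absolute constant $C'$. The regret bound follows because rewards lie in $[0,1]$. \qed

\end{document}
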